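# A Curvature Test for Linear Fractional Programs with an Additional Closed Tame Constraint of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear fractional programs with an additional constraint $(f_1(x),\dots,f_k(x))\in S$, where the $f_i$ are affine, $k$ is fixed, and $S$ is closed and tame, that is, definable in an o-minimal structure. Such a constraint may involve products, ratios, real powers, exponentials and logarithms. Let $\iota(S)$ be the largest number of negative eigenvalues of the Hessian of the distance to $S$, the nonsmooth points being ignored. We prove that $S$ has a finite Helly number if and only if $\iota(S)=0$. In that case an $\varepsilon$-feasible point, or a proof of infeasibility, is obtained from a number of linear subproblems that is polynomial in $\log(1/\varepsilon)$. Otherwise every deterministic method needs $\Omega(\varepsilon^{-\iota(S)/2})$ such subproblems in the worst case. For a semialgebraic set defined over the rationals the test takes polynomial time, and it determines whether the program over a polytope is polynomially solvable or NP-hard.

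**Key words:** Fractional programming, global optimization, low rank nonconvexity, Helly number, o-minimal structure, complexity.

## 1. Introduction

In many global optimization problems the nonconvexity involves only a few affine functions of the variables. One then hopes to solve the problem by means of a small number of convex subproblems.

Muu, Tam and Schaible [17] treated in this way linear fractional programs with an additional constraint on the product of two affine fractional functions. They also noted that their method, which branches on a single ratio, accepts more general constraints. This raises the question of which additional constraints can be handled efficiently.

Several particular cases are understood. Constraints as simple as $y_2\leqslant y_1^2$ or $y_1y_2\leqslant 1$ lead to NP-hard problems [15, 18], as does one parameter in the constraint matrix [5]. Approximation schemes polynomial in $1/\varepsilon$ exist for sums and products of positive ratios and other low rank functions [10, 16]. If a semialgebraic constraint may be imposed arbitrarily many times, the problem is NP-hard unless the constraint is essentially convex [4]. That result does not apply to a single use of the constraint, where finite unions of convex sets are easy. Finite Helly numbers are a known source of efficient algorithms [1, 8], and they have been established for lattices and related sets [9, 14]. Their finiteness, however, is a statement about all finite families of convex sets and cannot be read off from a formula.

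In this paper we show that, for closed tame sets in a fixed dimension, the question has a local answer. Suppose for simplicity that $S$ is the closure of its interior. Then:

> *The Helly number of $S$ is finite if and only if $S$ has no concave direction at a smooth point of its boundary.*

No condition is placed on the edges, cusps and other singular points, although $S$ may be far from convex there. Tietze's theorem [20], by comparison, assumes local convexity at every point. The sets passing our test need not even be finite unions of convex sets (Section 5).

The test separates a polylogarithmic number of linear subproblems from a number of order at least $\varepsilon^{-1/2}$. For semialgebraic sets defined over the rationals it separates polynomial from NP-hard programs over polytopes. The full statement is Theorem 4. Its proof uses successive ratios as coordinates and reduces the question to plane sections on which only two affine fractional functions vary.

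## 2. An Algorithm for Constraints with a Finite Helly Number

Our problem is

$$\min\left\{\frac{g_1(x)}{g_2(x)} : x\in D,\quad \Phi(x)\in S\right\}. \tag{P}$$

Here $D\subset R^n$ is nonempty, compact and convex, the functions $g_1,g_2$ and $\Phi=(f_1,\dots,f_k)$ are affine, $g_2>0$ on $D$, and $S\subseteq R^k$ is nonempty and closed. The number $k$ is fixed and $n$ is arbitrary.

A bound $g_1/g_2\leqslant\lambda$ is a linear constraint and can be included in $D$. We therefore begin with feasibility. Let $0<\varepsilon\leqslant1$, and let $M\geqslant1$ be given with $\Phi(D)\subseteq[-M,M]^k$.

$(F_\varepsilon)$ *Find $x\in D$ such that $\Phi(x)$ is within $\varepsilon$ of $S$ in the maximum norm, or conclude correctly that (P) is infeasible.*

A *subproblem* is the maximization of a linear function over $D$. When we count subproblems, $D$ is accessible only through them, and other computations are not counted.

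The *Helly number* of $S$ is the least $h\leqslant\infty$ such that every finite family of convex sets whose intersection misses $S$ has a subfamily of at most $h$ sets whose intersection misses $S$. In this section $h$ is a finite upper bound for it.

An infeasible problem then has a certificate consisting of $h$ linear inequalities in $R^k$. We search for one by the reweighting method of Clarkson [8] and Brönnimann and Goodrich [6], with volumes in place of cardinalities. A point $\xi=(a,b)\in R^{k+1}$ stands for the inequality $\xi(y):=a^Ty-b\leqslant0$.

ALGORITHM 1

*Initialization.* Find $x^0\in D$. Set $K:=\{\Phi(x^0)\}$, $O:=[-3M,3M]^{k+1}$, $t:=0$ and $\theta:=1/(8(k+1)h)$.

*Iteration.* We have a polytope $K\subseteq\Phi(D)$, a polytope $O$ of inequalities, and points $p_1,\dots,p_t\in R^k$.

(a) If a point of $K$ is within $\varepsilon$ of $S$, return the corresponding point of $D$ and stop.

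(b) Give $\xi\in O$ the density $2^{\#\{s\leqslant t\,:\,\xi(p_s)>\varepsilon/8\}}$, and let $W$ be the total weight of $O$. The hyperplanes $\xi(p_s)=\varepsilon/8$ divide $O$ into $c$ full-dimensional cells. Call a cell *heavy* if its weight is at least $W/(8hc)$. The *test points* are the points $(1-\theta)v+\theta g$, where $v$ is a vertex of a heavy cell and $g$ is the centroid of that cell. For each test point $\xi$, maximize $\xi(\Phi(x))$ over $D$.

(c) If one of the maxima is positive and attained at $x$, put $y:=\Phi(x)$. Replace $K$ by $\mathrm{conv}(K\cup\{y\})$ and $O$ by $\{\xi\in O:\xi(y)\leqslant0\}$, and begin the next iteration.

(d) Otherwise let $Q$ be the set of points of $[-M,M]^k$ that satisfy all the tested inequalities. If $Q\cap S=\emptyset$, stop: (P) is infeasible. If not, choose $y\in Q\cap S$ and round its coordinates to the nearest multiples of $\varepsilon/(24kM)$. Call the result $p_{t+1}$, increase $t$ by one, and begin the next iteration.

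REMARKS. (1) In step (d) we have $\Phi(D)\subseteq Q$, so the conclusion is correct.

(2) The rounding gives $|\xi(p_{t+1})-\xi(y)|\leqslant\varepsilon/8$ for all $\xi\in[-3M,3M]^{k+1}$.

THEOREM 1. *Fix $k$ and $h$, and let $S$ have Helly number at most $h$.*

*(i) Algorithm 1 solves $(F_\varepsilon)$ with a number of subproblems bounded by a polynomial in $\log(2M/\varepsilon)$.*

*(ii) Let $D$ be given by rational linear inequalities, let $g_1,g_2,\Phi$ be rational, and let $S$ be given by a fixed semialgebraic formula whose rational coefficients are part of the input. Then (P) can be solved exactly, in algebraic numbers, in polynomial time.*

*Proof.* (i) Consider a moment at which the algorithm does not stop in step (a). The polytope $K+[-\varepsilon,\varepsilon]^k$ misses $S$. Hence at most $h$ of its facet inequalities $a_i^Ty\leqslant b_i$, with $\|a_i\|_1=1$, have no common solution in $S$.

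Let $Z_i$ be the cube with center $(a_i,b_i-\varepsilon/2)$ and side $2\delta$, where $\delta:=\varepsilon/(4(k+1)M)$. Every $\xi\in Z_i$ is negative on $K$, so $Z_i\subseteq O$. For each $y\in S\cap[-M,M]^k$ there is an $i$ with $\xi(y)>\varepsilon/4$ on $Z_i$. By Remark (2), each $p_s$ therefore doubles the density on the whole of some $Z_i$. Thus

$$W\geqslant 2^{t/h}(2\delta)^{k+1}. \tag{1}$$

Step (d) does not double the density on the convex hull of the test points of a heavy cell. This hull occupies a fraction $(1-\theta)^{k+1}\geqslant1-1/(8h)$ of the cell. The other cells weigh at most $W/(8h)$ together. So step (d) multiplies $W$ by at most $1+1/(4h)$.

In step (c), the test point that fails is the centroid of a set $(1-\theta)v+\theta\Sigma$ contained in a heavy cell $\Sigma$. A half-space containing the centroid of a convex body contains at least $1/e$ of its volume [13]. Since $c\leqslant(t+1)^{k+1}$, this step multiplies $W$ by at most $1-\kappa(t+1)^{-k-1}$, where $\kappa>0$ depends only on $k$ and $h$. After $t'$ executions of (c) we therefore have

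$$W\leqslant(6M)^{k+1}\exp\left(\frac{t}{4h}-\frac{\kappa t'}{(t+1)^{k+1}}\right). \tag{2}$$

Put $\Lambda:=\log(2M/\varepsilon)$. As $\ln2>1/4$, (1) and (2) give $t=O(\Lambda)$ and $t'=O(\Lambda^{k+2})$. Each cell has at most $t+t'+2k+2$ facets, so the number of test points per iteration is also polynomial in $\Lambda$.

(ii) We use two consequences of quantifier elimination [3]. First, with a fixed number of variables, semialgebraic sentences can be decided and algebraic solutions found in polynomial time. Second, a number defined by a fixed formula with rational parameters is a root of a nonzero integer polynomial of bounded degree and polynomial bit size. Distinct numbers of this kind differ by more than $2^{-\mathrm{poly}(L)}$, where $L$ is the size of the parameters.

Solve all subproblems at vertices of $D$. Then all hyperplanes in the algorithm have polynomial size, and each step takes polynomial time. Choose $\varepsilon=2^{-\mathrm{poly}(L)}$ below every positive distance between $S$ and the image of a convex hull of $k+1$ vertices of $D$. If the algorithm stops in (a), Carathéodory's theorem shows that at most $k+1$ of the computed vertices have a feasible convex combination, and we find them by enumeration.

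For a set $V$ of at most $2k+2$ vertices of $D$, let $\alpha(V)$ be the optimal value of (P) on $\mathrm{conv}\,V$. Distinct finite values $\alpha(V)$ differ by more than some $\eta=2^{-\mathrm{poly}(L)}$. Every vertex of $D_\lambda:=\{x\in D:g_1(x)\leqslant\lambda g_2(x)\}$ is a vertex of $D$ or lies on an edge of $D$. Applying Carathéodory's theorem with $\lambda$ equal to the optimal value $\alpha_*$, we see that $\alpha_*$ is one of the values $\alpha(V)$.

Bisection gives a rational $\lambda\in[\alpha_*,\alpha_*+\eta]$. The feasibility procedure for $D_\lambda$ then yields a set $V$ with $\alpha(V)\leqslant\lambda$, and hence with $\alpha(V)=\alpha_*$. It remains to solve (P) on $\mathrm{conv}\,V$, a problem with a fixed number of variables. $\square$

## 3. Constraints without a Concave Direction

We fix an o-minimal structure on the real field and call its sets, functions and families *tame*. The semialgebraic sets form one such structure. Another contains all sets defined by polynomials, exponentials, logarithms and analytic functions restricted to compact boxes. We use the following standard facts [11, 12]:

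- tame sets and functions admit finite $C^r$ cell decompositions, with a uniformly bounded number of cells in a tame family;
- the frontier $\mathrm{cl}\,A\setminus A$ of a nonempty tame set has smaller dimension than $A$;
- the dimension formula for fibers and Sard's theorem hold for tame maps.

Let $S$ be closed and tame, and let $d$ be the Euclidean distance to $S$. Then $d$ is $C^2$ on a dense open set. The *concavity index* $\iota(S)$ is the largest number of negative eigenvalues of $\nabla^2d(y)$, taken over the points $y$ near which $d$ is $C^2$.

A boundary point $y$ of a set $A\subseteq R^m$ is *smooth* if $A=\{G\leqslant0\}$ near $y$, where $G$ is $C^2$ and $\nabla G(y)\neq0$. A *concave direction* at $y$ is a vector $v$ with

$$\nabla G(y)^Tv=0,\qquad v^T\nabla^2G(y)v<0.$$

This does not depend on the choice of $G$. We call a tame set *regular* if it is the closure of its interior and has no concave direction.

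The boundary of the closure of a tame open set has dimension $m-1$ near each of its points, since it disconnects every ball around such a point. A statement about *generic* boundary points is one that holds outside a closed tame set of dimension at most $m-2$. Generic boundary points are smooth and dense in the boundary. By continuity, it is enough to check regularity at generic points.

LEMMA 1. *(i) If $A,B\subseteq R^m$ are regular, so is $C:=\mathrm{cl}(\mathrm{int}\,A\cap\mathrm{int}\,B)$.*

*(ii) Let $A\subseteq R^m\times R$ be regular, and suppose that its part over each bounded subset of $R^m$ is bounded. Then its projection $B\subseteq R^m$ is regular.*

*Proof.* (i) Near a generic point of $\partial C$, the set $\partial A\cup\partial B$ is a single $C^2$ hypersurface, contained in $\partial A$ or in $\partial B$. There $C$ coincides with $A$ or with $B$.

(ii) The set $B$ is closed and is the closure of its interior. Suppose that it has a concave direction at a generic boundary point $y^0$. Take a $C^2$ cell decomposition compatible with $A$. Near $y^0$ the cells of $R^m$ that are not open make up just $\partial B$. So the part $U$ of $\mathrm{int}\,B$ near $y^0$ lies in one open cell.

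Over $U$, the set $A$ consists of finitely many disjoint bands $a(y)\leqslant z\leqslant b(y)$, with $C^2$ functions $a<b$. Fix one band. Since $A$ is regular, $\nabla^2a$ and $-\nabla^2b$ are positive semidefinite. Thus $w:=b-a$ is positive, and it is concave on every segment in $U$.

The limit values of $a$ at a point of $\partial B$ near $y^0$ form an interval. This interval is a single point generically, because the frontier of the graph of $a$ has dimension less than $m$. The same holds for $b$. We may therefore assume that $a$ and $b$ extend continuously to $\partial B$ near $y^0$.

If $w(y^0)>0$, then $A$ coincides with $B\times R$ near a point over $y^0$, and so has a concave direction. Hence $w(y^0)=0$. Take a short segment $I$, centered at $y^0$ and parallel to the concave direction. Its endpoints lie in $U$, and its small translates along the inner normal lie entirely in $U$. By continuity $w$ is concave on $I$. But it is positive at the endpoints and zero at the center, a contradiction. $\square$

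For a positive vector $z=(z_0,\dots,z_k)$ we write

$$r_j(z):=z_j/z_{j-1}\qquad(j=1,\dots,k).$$

These ratios determine $z$ up to a positive factor. A sequence of positive vectors $v_1,v_2,\dots$ is *$q$-increasing* if $r_j(v_{i+1})>q\,r_j(v_i)$ for all $i$ and $j$. The next lemma is a form of a theorem of Pór [19]. We include a proof.

LEMMA 2. *For all $k$, $m$ and $q>1$ there is an $N$ with the following property. Among $N$ vectors of $R^{k+1}$, any $k+1$ of which are independent, there are $m$ that form a $q$-increasing sequence in suitable linear coordinates.*

*Proof.* By Ramsey's theorem we may pass to a long subsequence in which all increasing $(k+1)$-tuples have determinants of the same sign, say positive. For $1\leqslant j\leqslant k$, write an increasing $(k+3)$-tuple as $(X,a,b,c,e,Y)$, where $X$ has $j-1$ members. Put

$$[ab]:=\det(X,a,b,Y),\qquad \chi_j:=\frac{[ac][be]}{[ab][ce]}.$$

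By Ramsey's theorem again, we may assume for each $j$ that $\chi_j>q$ for all tuples or for none.

Suppose that it holds for none. Fix $X$ and $Y$ at the two ends of the sequence, with $T$ vectors between them. Modulo the span of $X$ and $Y$, these vectors have pairwise positive determinants. After a linear map and positive rescalings they become $(1,\tau_i)$ with $\tau_1<\dots<\tau_T$. Then

$$\chi_j=\frac{\tau_c-\tau_a}{\tau_b-\tau_a}\cdot\frac{\tau_e-\tau_b}{\tau_e-\tau_c},$$

and both factors exceed 1. For $3\leqslant i\leqslant T-3$, the quadruples $(i,i+1,T-1,T)$ and $(1,2,i,i+1)$ together give

$$\tau_{T-1}-\tau_2\leqslant2q(\tau_{i+1}-\tau_i).$$

Summing over $i$ yields $T-5\leqslant2q$, which fails for a long sequence.

So $\chi_j>q$ always. Take a subsequence $a_1,\dots,a_k,v_1,\dots,v_m,e_1,\dots,e_k$ and define

$$z_j(v):=\det(a_1,\dots,a_j,v,e_{j+1},\dots,e_k)\qquad(j=0,\dots,k).$$

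These linear functions are independent, since their values at $a_1,\dots,a_k,v_1$ form a nonsingular triangular matrix. They are positive at each $v_i$, and $r_j(v_{i+1})/r_j(v_i)$ is one of the numbers $\chi_j$. $\square$

Given such a sequence and indices $s_1<\dots<s_k$, let $z(s)$ be the vector with

$$z_0(s)=1,\qquad r_j(z(s))=r_j(v_{s_j})\quad(j=1,\dots,k).$$

Thus $z(s)$ takes each of its ratios from a different member of the sequence. The following lemma is the main step.

LEMMA 3. *For each tame family of cones in $R^{k+1}$ there is an $m$ with the following property. If $A$ is a regular member of the family and $v_1,\dots,v_m\in\mathrm{int}\,A$ is 2-increasing, then $z(s)\in A$ for some $s_1<\dots<s_k$.*

*Proof.* We use induction on $k$. For $k=1$ the vector $z(s)$ is a positive multiple of $v_{s_1}$. Let $k\geqslant2$, let $m$ be large, and suppose that no $z(s)$ belongs to $A$.

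*Step 1: general position.* For $j\geqslant2$, fix $z_1=1$ and all ratios other than $r_1$ and $r_j$. The resulting vectors form an open quadrant of an affine plane, with affine coordinates

$$\beta:=r_j,\qquad z_0=1/r_1.$$

Indeed, $z_1,\dots,z_{j-1}$ are constant and $z_j,\dots,z_k$ are proportional to $\beta$.

The nonsmooth points of $\partial A$ in $\{z_1=1\}$ form a set of dimension at most $k-2$. Hence, for almost all values of the $k-2$ fixed ratios, the quadrant contains only finitely many of them. By Sard's theorem it is also transversal to the smooth part of $\partial A$ for almost all values. Our assumptions persist under small changes of the numbers $r_l(v_i)$. We may therefore suppose that both properties hold whenever the fixed ratios are taken from these numbers.

*Step 2: use of the induction hypothesis.* For $s'=(s_2,\dots,s_k)$, let $F(s')$ be the set of $\alpha>0$ such that the vectors with ratios $\alpha,r_2(v_{s_2}),\dots,r_k(v_{s_k})$ lie in $A$. It is a finite union of points and intervals and is closed in $(0,\infty)$. By a *left endpoint* of $F(s')$ we mean the least element of one of its components. Write $\rho_i:=r_1(v_i)$.

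For $a<b$, take the closure of

$$\{z\in\mathrm{int}\,A: z>0,\ \rho_az_0<z_1<\rho_bz_0\}$$

and project it by deleting $z_0$. By Lemma 1 the result is a regular cone in $R^k$. It belongs to a tame family that depends only on the original family, and its interior contains the projections of the $v_i$ with $a<i<b$. Let $m'$ be the number that the induction hypothesis gives for this family.

It follows that any $m'$ indices strictly between $a$ and $b$ contain an increasing tuple $s'$ such that $F(s')$ meets $[\rho_a,\rho_b]$. Since $z(a,s')\notin A$, we have $\rho_a\notin F(s')$. Hence

$$F(s')\text{ has a left endpoint in }(\rho_a,\rho_b]. \tag{3}$$

*Step 3: selection of a second ratio.* Color each tuple of indices

$$c_1<s_2<c_2<s_3<\dots<s_k<c_k$$

by the set of $j\in\{2,\dots,k\}$ for which $F(s')$ has a left endpoint in $(\rho_{c_{j-1}},\rho_{c_j}]$. By Ramsey's theorem there is a large set $H$ of indices all of whose tuples have the same color $J$.

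The set $J$ is not empty. To see this, let $a$ and $b$ be the extreme elements of $H$, and apply (3) to every second element of $H$ between them. Then put $c_1=a$ and $c_k=b$, and choose the other $c_l$ among the omitted elements.

Fix $j\in J$. Place all entries of the tuple other than $c_{j-1},s_j,c_j$ at the two ends of $H$. Let the triple $(c_{j-1},s_j,c_j)$ run through successive disjoint triples in the middle of $H$. For the $t$-th triple we obtain a value $\beta_t=r_j(v_{s_j})$ and a left endpoint $\alpha_t$, and

$$\beta_{t+1}>2\beta_t,\qquad\alpha_{t+1}>2\alpha_t. \tag{4}$$

*Step 4: a concave direction.* The points $(\beta_t,1/\alpha_t)$ lie in a single quadrant of Step 1. They are upper endpoints of components of the sections of $A$ by the lines $\beta=\text{const}$ in that quadrant. The set of all such upper endpoints is a union of points and of $C^2$ graphs $z_0=\varphi(\beta)>0$ over intervals. The number of these pieces is bounded in terms of the family. For $m$ large, three of our points therefore lie on one graph. Call their abscissae $\beta<\beta'<\beta''$.

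With finitely many exceptions, the points of this graph are smooth points of $\partial A$ at which the quadrant is transversal. Near such a point the section of $A$ is the region $z_0\leqslant\varphi(\beta)$. If $\varphi''$ were positive there, the tangent to the graph would be a concave direction of $A$. So $\varphi$ is concave, and

$$\varphi(\beta')>\frac{\beta''-\beta'}{\beta''-\beta}\,\varphi(\beta)>\frac12\,\varphi(\beta).$$

But (4) gives $\varphi(\beta')<\varphi(\beta)/2$, a contradiction. $\square$

THEOREM 2. *In every tame family of subsets of $R^k$, the regular sets and the closed sets of concavity index zero have uniformly bounded Helly numbers.*

*Proof.* Following Hoffman [14], we consider for points $p_1,\dots,p_N$ their *core*

$$\bigcap_{i=1}^N\mathrm{conv}\{p_l:l\neq i\}.$$

We shall find an $h$ such that each set $S$ in question has the property

$$\text{the core of any }N>h\text{ points of }S\text{ meets }S. \tag{5}$$

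This bounds the Helly number by $h$. Indeed, let $C_1,\dots,C_N$ be a minimal family of convex sets whose intersection misses $S$. Choose $p_i\in S$ lying in every $C_l$ with $l\ne i$. The core of these points lies in every $C_i$, so $N\leqslant h$.

First let $S$ be regular, and suppose that the core of $p_1,\dots,p_N\in S$ misses $S$. By compactness this remains true after a small perturbation. We may thus assume that the $p_i$ lie in $\mathrm{int}\,S$ and that any $k+1$ of the vectors $(p_i,1)$ are independent.

Let $A$ be the closure of $\{\lambda(y,1):\lambda>0,\ y\in\mathrm{int}\,S\}$. This cone is regular. Indeed, $S$ is locally convex at its smooth boundary points, so $A$ is locally convex at the points over them. At a generic boundary point with last coordinate zero, $\partial A$ is flat.

Let $m$ be given by Lemma 3 for the tame family of all invertible linear images of such cones. If $N$ is large, Lemma 2 gives coordinates in which $3m+2$ of the vectors $(p_i,1)$ form a $2k$-increasing sequence $v_1,\dots,v_{3m+2}$. Applying Lemma 3 to $v_3,v_6,\dots,v_{3m}$, we obtain multiples $s_1<\dots<s_k$ of 3 with $z:=z(s)\in A$.

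Put $s_0:=0$ and $s_{k+1}:=3m+3$. Let $s_j<i<s_{j+1}$, and let $w$ be the coordinatewise quotient $v_i/z$. Then $w_l/w_{l-1}>2k$ for $l\leqslant j$, and $w_l/w_{l-1}<1/(2k)$ for $l>j$. Hence $w_l<w_j/(2k)$ for all $l\neq j$.

Choose one such $i$ for each $j=0,\dots,k$. The vectors $w/w_j$ are the columns of a matrix $I+E$ with $\|E\|_\infty\leqslant1/2$. The solution of $(I+E)\mu=\mathbf 1$ satisfies $\|\mu\|_\infty\leqslant2$, so $\mu=\mathbf 1-E\mu\geqslant0$. Thus $z$ is a nonnegative combination of the chosen vectors.

There are at least two choices of $i$ for each $j$, so $z$ has two such representations with disjoint sets of indices. In the original coordinates $z$ is therefore a positive multiple of a vector $(y,1)$ with $y$ in the core. Since $z\in A$, we have $y\in S$, a contradiction. This proves (5) for regular sets.

Cores are compact, so (5) passes to decreasing intersections of closed sets. Now let $\iota(S)=0$ and put $S_r:=\mathrm{cl}\{d<r\}$. The points near which $d$ is not $C^2$ form a set of dimension less than $k$. For all but finitely many $r>0$, this set meets $\{d=r\}$ in dimension at most $k-2$. For these $r$ the set $S_r$ is regular, because $|\nabla d|=1$ and $\nabla^2d$ is positive semidefinite at its generic boundary points. The sets $S_r$ belong to one tame family and decrease to $S$ as $r\to0$. $\square$

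## 4. Constraints with a Concave Direction

Suppose now that $\iota:=\iota(S)\geqslant1$. There is a point $y^0\notin S$ near which $d$ is $C^4$ and at which $H:=\nabla^2d(y^0)$ has $\iota$ negative eigenvalues. Let $E$ be the span of the corresponding eigenvectors. For small $t\in E$ put

$$\nu(t):=\nabla d(y^0+t),\qquad\gamma(t):=y^0+t-d(y^0+t)\,\nu(t).$$

Then $\gamma(t)$ is the point of $S$ nearest to $y^0+t$. With $r:=d(y^0)/2$, the open ball of radius $r$ about $\gamma(t)+r\nu(t)$ misses $S$. In other words,

$$2r\,\nu(t)^T(y-\gamma(t))\leqslant|y-\gamma(t)|^2\qquad(y\in S). \tag{6}$$

It follows that $\nu^TD\gamma=0$. Since $H\nu(0)=0$, we have $D\gamma(0)v=v-d(y^0)Hv$ for $v\in E$, and this map is injective. Differentiating $\nu^TD\gamma=0$ gives

$$\nu(0)^TD^2\gamma(0)[v,v]=-v^THv+d(y^0)|Hv|^2>0\qquad(v\in E,\ v\neq0). \tag{7}$$

Consider a convex combination $y=\sum\lambda_i\gamma(t_i)$, with the $t_i$ in a sufficiently small ball about $0$. Put $\bar t:=\sum\lambda_it_i$ and $V:=\sum\lambda_i|t_i-\bar t|^2$. Taylor's formula and (7) give

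$$|y-\gamma(\bar t)|=O(V),\qquad\nu(\bar t)^T(y-\gamma(\bar t))\geqslant2\kappa V$$

with a constant $\kappa>0$. The squared distance from $y$ to $\gamma(\bar t)+r\nu(\bar t)$ is then at most $r^2-2\kappa rV$. Therefore

$$d(y)\geqslant\kappa V. \tag{8}$$

THEOREM 3. *Let $S$ be closed and tame with $\iota=\iota(S)\geqslant1$.*

*(i) The Helly number of $S$ is infinite.*

*(ii) For some fixed $M$, every deterministic algorithm for $(F_\varepsilon)$ needs $\Omega(\varepsilon^{-\iota/2})$ subproblems in the worst case.*

*(iii) If $S$ is a fixed semialgebraic set defined over the rationals, then deciding the feasibility of (P) for a rational polytope $D$ and rational $\Phi$ is NP-complete.*

*Proof.* (i) Take distinct small $t_1,\dots,t_N$, and put $\gamma_i:=\gamma(t_i)$ and $C_i:=\mathrm{conv}\{\gamma_l:l\neq i\}$. The points $\gamma_i$ are distinct, and by (8) we have $C_i\cap S=\{\gamma_l:l\neq i\}$. So any $N-1$ of these sets have a common point in $S$, while all $N$ do not.

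(ii) Let the $t_i$ form a grid of spacing $\delta$ in the small ball, so that $N=\Omega(\delta^{-\iota})$. Let $\Phi$ be the identity, and put

$$D:=\mathrm{conv}\{(\gamma_i+\gamma_l)/2:i\neq l\},\qquad D_i:=\mathrm{conv}(D\cup\{\gamma_i\}).$$

Every point of $D$ is a combination with all $\lambda_i\leqslant1/2$. For such a combination,

$$V=\tfrac12\sum_{i,l}\lambda_i\lambda_l|t_i-t_l|^2\geqslant\tfrac12\delta^2\Big(1-\sum_i\lambda_i^2\Big)\geqslant\delta^2/4.$$

Take $\delta$ to be a large constant multiple of $\sqrt\varepsilon$. By (8), the only correct answer for $D$ is that (P) is infeasible. This answer is wrong for every $D_i$.

A linear function exceeds its maximum over $D$ at no more than one of the points $\gamma_i$. After fewer than $N$ subproblems on $D$, the answers received are therefore also correct for some $D_i$.

(iii) A feasible problem has $k+1$ vertices of $D$ with a feasible convex combination. This can be verified in polynomial time, so the problem is in NP.

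It is NP-hard to decide whether $\min\{\sigma(x)-\tau(x)^2:x\in D_0\}\leqslant0$, for a rational polytope $D_0$ and rational affine functions $\sigma,\tau$ [15, 18]. The minimum is attained at a vertex. After shifting $\sigma$ and rescaling, we may thus assume that $|\sigma|,|\tau|\leqslant1$ on $D_0$, and that the minimum is either at most $-\eta$ or at least $\eta$, where $\eta=2^{-\mathrm{poly}(L)}$.

Restrict $\gamma$ to a line in $E$. Use orthonormal coordinates with origin $\gamma(0)$ whose first two axes point along $\gamma'(0)$ and $\nu(0)$. Parametrized by its first coordinate, the curve is

$$\gamma(t)=(t,\ ct^2+O(|t|^3),\ z(t)),\qquad c>0,\quad\|z(t)\|_\infty\leqslant Ct^2.$$

By taking $y^0$ rational, we can make the coordinate system and the constants algebraic. For small $\omega>0$ put

$$A(\tau,\sigma,\zeta):=(\omega\tau,\ c\omega^2\sigma,\ 8C\omega^2\zeta),\qquad\zeta\in R^{k-2}.$$

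The set $A^{-1}(S)$ has the following two properties.

- Its points in $[-3,3]^k$ satisfy $\sigma\leqslant\tau^2+O(\omega)$. Indeed, at $t=\omega\tau$ the left side of (6) is $2rc\omega^2(\sigma-\tau^2)+O(\omega^3)$, and the right side is $O(\omega^4)$.
- It contains a continuous curve $(\tau,\ \tau^2+O(\omega),\ \zeta(\tau))$, $|\tau|\leqslant2$, with $\|\zeta\|_\infty\leqslant1/2$.

Let $\omega$ be a small constant multiple of $\eta$. In polynomial time compute a rational affine map $\tilde A$ whose coefficients, in the original coordinates, are within $\omega^3$ of those of $A$. Then $A^{-1}\tilde A$ differs from the identity by $O(\omega)$ on bounded sets. Define

$$D:=\{(x,s,\zeta):x\in D_0,\ \sigma(x)\leqslant s\leqslant2,\ \|\zeta\|_\infty\leqslant1\},\qquad\Phi(x,s,\zeta):=\tilde A(\tau(x),s,\zeta).$$

If the minimum is at least $\eta$, the first property shows that $\Phi(D)$ misses $S$. Suppose instead that $\sigma(x)-\tau(x)^2\leqslant-\eta$ for some $x$. By the second property and the intermediate value theorem, $\tilde A^{-1}(S)$ contains a point $(\tau(x),s,\zeta)$ with $s=\tau(x)^2+O(\omega)$ and $\|\zeta\|_\infty\leqslant1$. Then $(x,s,\zeta)$ is feasible. $\square$

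Our results combine as follows.

THEOREM 4. *For a nonempty closed tame set $S\subseteq R^k$ the following are equivalent:*

*(a) $\iota(S)=0$;*

*(b) the Helly number of $S$ is finite;*

*(c) $(F_\varepsilon)$ can be solved deterministically with a number of subproblems polynomial in $\log(2M/\varepsilon)$.*

*If $S$ is the closure of its interior, they are also equivalent to:*

*(d) $S$ has no concave direction at a smooth boundary point.*

*Suppose that $S$ is a fixed closed semialgebraic set defined over the rationals. Then (P), with rational data over a polytope, is polynomially solvable if (a) holds, and is NP-hard otherwise.*

*Proof.* Theorem 2 shows that each of (a) and (d) implies (b), and Theorem 1 shows that (b) implies (c). By Theorem 3, each of (b) and (c) implies (a).

Near a smooth boundary point the signed distance to $\partial S$ is a $C^2$ defining function. A concave direction therefore gives $\nabla^2d$ a negative eigenvalue at nearby points outside $S$. So (a) implies (d). The last assertion follows from Theorems 1(ii) and 3(iii). $\square$

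## 5. Consequences and Examples

(1) *The test is effective.* Condition (a) says that $d$ is convex near each point of a dense set. For semialgebraic $S$ this is a first-order sentence whose number of variables depends only on $k$. For fixed $k$ it can therefore be decided in time polynomial in the length of a quantifier-free rational description of $S$, with polynomials written densely [3]. By Theorem 4, the same is true of the finiteness of the Helly number of a closed semialgebraic set.

(2) *Several constraints.* Let $S$ and $T$ be closed tame sets with finite Helly numbers. By Theorem 4 both have index zero. Their intersection is the decreasing intersection of the sets $\mathrm{cl}(\mathrm{int}\,S_r\cap\mathrm{int}\,T_r)$. These are regular for all but finitely many $r$, by Lemma 1. So $S\cap T$ has property (5), and hence a finite Helly number. Clearly $\iota(S\times R^m)=\iota(S)$. Thus a fixed number of constraints that pass the test separately also pass it together.

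(3) *Objective functions.* Let $F:R^k\to R$ be a fixed continuous semialgebraic function defined over the rationals. Consider the classical necessary condition for quasiconvexity [2],

$$v^T\nabla^2F(y)v\geqslant0\quad\text{whenever}\quad\nabla F(y)^Tv=0, \tag{9}$$

imposed only at the points near which $F$ is $C^2$ and $\nabla F\neq0$. Deciding whether $\min_DF(\Phi(x))\leqslant\lambda$, for a polytope $D$ and rational data, is polynomial if (9) holds and NP-complete otherwise.

Indeed, under (9) the sets $\mathrm{cl}\{F<\lambda\}$ are regular for all but finitely many $\lambda$. Every set $\{F\leqslant\lambda\}$ is a decreasing intersection of such sets. So (5) holds with one $h$ for all $\lambda$, and Theorem 1(ii) applies. If (9) fails, it fails at a point where $F$ has a rational value, and Theorem 3(iii) applies to the corresponding sublevel set.

(4) *The constraints of [17].* The most general constraint considered there is

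$$l\!\left(\frac{f_1}{f_2}\right)\frac{f_3}{f_4}+\sigma\leqslant0,\qquad f_2,f_4>0.$$

Let $l$ be continuous, tame and nonconstant, let $\sigma\neq0$, and let $S\subset R^4$ be the closure of the corresponding set. Part of $\partial S$, in the hyperplane $y_2=1$, is the graph $y_3=y_4\psi(y_1)$, where $\psi:=-\sigma/l$ is $C^2$ and $\psi'\neq0$. The Hessian determinant of this function is $-\psi'^2<0$, so $S$ has a concave direction. Every constraint of this kind therefore requires $\Omega(\varepsilon^{-1/2})$ linear subproblems.

(5) *A tractable set that is not a finite union of convex sets.* Identify $R^3$ with the monic cubics in a variable $u$, and let $S$ consist of those that do not have three distinct real roots. This set is the closure of its interior. Near a generic boundary point it is defined by requiring that a local minimum of the cubic be nonnegative, or that a local maximum be nonpositive. Both conditions are convex in the coefficients, so $S$ passes the test.

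On the other hand, let $P_i(u):=(u-2i)(u-2i-1)^2\in S$. For $i<l$ and small $\lambda>0$, the cubic $(1-\lambda)P_i+\lambda P_l$ has three distinct real roots. So no convex subset of $S$ contains two of the $P_i$. For this particular set, short infeasibility certificates also come from the theory of common interlacings [7].

(6) *Limitations.* Our bound on the Helly number comes from Ramsey's theorem and is far too large for computation. Algorithm 1 has not been tested numerically. For $\iota(S)\geqslant1$ we have proved only a lower bound, and we do not know whether the exponent $\iota(S)/2$ is always attained.

## References

1. Amenta, N. (1994), Helly-Type Theorems and Generalized Linear Programming, *Discrete and Computational Geometry* **12**, 241–261.
2. Arrow, K. J. and Enthoven, A. C. (1961), Quasi-Concave Programming, *Econometrica* **29**, 779–800.
3. Basu, S., Pollack, R. and Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer-Verlag, Berlin.
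4. Bodirsky, M., Jonsson, P. and von Oertzen, T. (2012), Essential Convexity and Complexity of Semi-Algebraic Constraints, *Logical Methods in Computer Science* **8**(4).
5. Boveroux, L., Carvalho, M., Lodi, A. and Louveaux, Q. (2026), On the Complexity of Linear Programs with Parametric Constraint Matrices, arXiv:2610.20422.
6. Brönnimann, H. and Goodrich, M. T. (1995), Almost Optimal Set Covers in Finite VC-Dimension, *Discrete and Computational Geometry* **14**, 463–479.
7. Chudnovsky, M. and Seymour, P. (2007), The Roots of the Independence Polynomial of a Clawfree Graph, *Journal of Combinatorial Theory, Series B* **97**, 350–357.
8. Clarkson, K. L. (1995), Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small, *Journal of the ACM* **42**, 488–499.
9. De Loera, J. A., La Haye, R. N., Oliveros, D. and Roldán-Pensado, E. (2017), Helly Numbers of Algebraic Subsets of $R^d$ and an Extension of Doignon's Theorem, *Advances in Geometry* **17**, 473–482.
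10. Depetrini, D. and Locatelli, M. (2011), Approximation of Linear Fractional-Multiplicative Problems, *Mathematical Programming* **128**, 437–443.
11. van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.
12. van den Dries, L. and Miller, C. (1996), Geometric Categories and O-minimal Structures, *Duke Mathematical Journal* **84**, 497–540.
13. Grünbaum, B. (1960), Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes, *Pacific Journal of Mathematics* **10**, 1257–1261.
14. Hoffman, A. J. (1979), Binding Constraints and Helly Numbers, *Annals of the New York Academy of Sciences* **319**, 284–288.
15. Matsui, T. (1996), NP-Hardness of Linear Multiplicative Programming and Related Problems, *Journal of Global Optimization* **9**, 113–119.
16. Mittal, S. and Schulz, A. S. (2013), An FPTAS for Optimizing a Class of Low-Rank Functions over a Polytope, *Mathematical Programming* **141**, 103–120.
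17. Muu, Le D., Tam, B. T. and Schaible, S. (1995), Efficient Algorithms for Solving Certain Nonconvex Programs Dealing with the Product of Two Affine Fractional Functions, *Journal of Global Optimization* **6**, 179–191.
18. Pardalos, P. M. and Vavasis, S. A. (1991), Quadratic Programming with One Negative Eigenvalue Is NP-Hard, *Journal of Global Optimization* **1**, 15–22.
19. Pór, A. (2018), Universality of Vector Sequences and Universality of Tverberg Partitions, arXiv:1805.07197.
20. Tietze, H. (1928), Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen, *Mathematische Zeitschrift* **28**, 697–707.
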